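\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{assumption}{\it Assumption}
\newtheorem{problem}{\bfseries Problem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\title{\LARGE \bf Observer-Free Safe Control of Systems with Mismatched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
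This work asks whether a disturbance observer is needed for safe control when the disturbance is mismatched. We assume that the disturbance and its rate are bounded, the state is measured exactly, and the feedback gain is unrestricted. If the input and disturbance directions are linearly independent on a compact region, then every continuous controller that knows the disturbance exactly can be approximated there, in time average, by a smooth time-periodic feedback of the state alone. The compact convex input constraint is kept, and so is any strict barrier guarantee, up to an arbitrarily small margin. For nondegenerate triangular systems of order $n\geq 3$ with a disturbance in the first equation, a time-invariant feedback keeps the guarantee; this can fail for $n=2$. If such a system is linear and controllable and the safe set is compact and convex, then one smooth static feedback is safe from every initial condition from which any causal controller is safe, up to an arbitrarily small enlargement of the safe set and the input bound.
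\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a safety requirement into a pointwise constraint on the control input \cite{ames}. When disturbances are present, robust and input-to-state safe CBFs give memoryless controllers whose guarantees are stated in terms of the disturbance magnitude \cite{jankovic,cohen}. Such guarantees cover disturbances that jump arbitrarily, so they are conservative for disturbances that are large but slow.

Many works reduce this conservatism by estimating the disturbance. In \cite{das,alan}, a disturbance observer (DOB) estimates the effect of the disturbance on the barrier; in \cite{iidob}, an observer is built for general disturbance input matrices; in \cite{wijk}, estimators are combined with backup CBFs to respect input constraints; in \cite{strict}, an observer is used for strict-feedback systems with mismatched disturbances.

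Our starting point is the work of Wang and Xu \cite{wangxu}, who treat triangular systems in which the disturbance enters the first equation and the input enters the last. They give one design based on a DOB and one based on an extended DOB, and both are less conservative than a robust CBF in simulation. These designs differ from the robust CBF in two respects: they assume bounds on derivatives of the disturbance, and they contain an observer. It is natural to ask which of the two is responsible for the improvement. The observer appears indispensable, because the present state does not determine the present disturbance.

This paper shows that the derivative bounds alone suffice, provided that the state is measured exactly and arbitrarily large feedback gains are allowed. We compare with the ideal controller $u=k(x,d,\dots,d^{(r)})$ that an error-free extended DOB would implement, and obtain three results.
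\begin{enumerate}
\item Suppose that the input and disturbance directions are independent on a compact region. Then a smooth periodic feedback $\kappa(t,x)$ approximates any continuous $k$ there in time average. It obeys the same input constraint and inherits any strict barrier of $k$, up to an arbitrarily small margin (Theorem \ref{thm:periodic}).
\item For the triangular systems of \cite{wangxu} with $n\geq3$, under a nondegeneracy assumption, a smooth static feedback $\kappa(x)$ inherits the barrier and approximates $k$ away from the rest points (Theorem \ref{thm:static}). The condition $n\geq3$ is sharp.
\item For controllable linear systems of this form, with a compact convex safe set and bounds on $d$ and $\dot d$, static feedback is as permissive as the best causal controller, up to arbitrarily small tolerances (Theorem \ref{thm:optimal}). The comparison includes every observer-based design and every controller that measures $d$.
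\end{enumerate}

The closest observer-free results known to us are almost disturbance decoupling by high gain \cite{willems,marino} and the recent safe designs for mismatched disturbances in \cite{cohen,chains}. These do not exploit a rate bound to meet a prescribed input constraint. In Example \ref{ex:triple}, where $|d|\leq\omega_0$ and the bounds on $\dot d$ and $u$ are fixed, any guarantee based on magnitude alone needs a corridor of width at least of order $\omega_0^{3/2}$. Any stabilizing linear static feedback needs order $\omega_0$. Nonlinear static feedback achieves a width independent of $\omega_0$.

The proofs borrow several ideas. That a controller can store information in the plant goes back to \cite{witsenhausen,bismut}, and periodic time dependence is known to enlarge what memoryless control can do \cite{meerkov,coron}. We use the harmonic mean formula from the homogenization of differential equations \cite{piccinini}, ordered patches as in \cite{ancona}, and extremal aiming \cite{krasovskii}. The step that we believe to be new is Lemma \ref{lem:all}: oscillations in the state variable can give the mean input an arbitrary continuous dependence on an unmeasured disturbance, with no extra input authority.

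Section \ref{sec:prelim} gives the definitions and states two problems, Section \ref{sec:main} solves them, Section \ref{sec:examples} contains three analytical examples, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries \& Problem Statement}\label{sec:prelim}

\subsection{Ideal DOB-Based Laws and Their Barriers}

We study the system
\begin{equation}\label{sys}
\dot x=F(x,u,d)\triangleq f(x)+g_1(x)u+g_2(x)d,
\end{equation}
where $x\in\R^n$, $u\in\U\subset\R^m$, and $d\in\R^q$. The maps $f,g_1,g_2$ are smooth, meaning $C^\infty$. The set $\U$ is compact and convex with nonempty interior. A compact operating region $K\subset\R^n$ is fixed.

\begin{assumption}\label{ass:d}
For a fixed integer $r\geq0$ and known constants $\omega_i\geq0$, the disturbance is $C^r$, $\|d^{(i)}\|\leq\omega_i$ for $i=0,\dots,r$, and $d^{(r)}$ is Lipschitz with constant $\omega_{r+1}$.
\end{assumption}

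This assumption is in force throughout. The case $r=0$ is the setting of the DOB in \cite{wangxu}, and $r\geq1$ is that of the extended DOB. Let $\D_i\subset\R^q$ be the closed ball of radius $\omega_i$ about the origin, and write
\[
d_E=(d,\dots,d^{(r)})\in\D\triangleq\D_0\times\dots\times\D_r .
\]

A \emph{law} is a continuous map $k:\R^n\times\D\to\U$. When needed, it is extended to all $d_E$ by projecting onto $\D$. A \emph{static feedback} is a smooth map $\kappa:\R^n\to\U$. Given a law $k$ and a smooth function $V(x,d_E)$, the worst-case derivative of $V$ under $k$ is
\[
\ml V=\frac{\pa V}{\pa x}F(x,k,d)+\sum_{i=0}^{r-1}\frac{\pa V}{\pa d^{(i)}}d^{(i+1)}-\omega_{r+1}\Big\|\frac{\pa V}{\pa d^{(r)}}\Big\|.
\]
A smooth function $\bar h(x,d_E)$, defined for all $(x,d_E)$, is a \emph{strict barrier} for $k$ if $\ml\bar h>0$ at every point of $K\times\D$ where $\bar h=0$. For instance, if $k$ satisfies the CBF condition $\ml\bar h\geq-\gamma\bar h$ on $K\times\D$ with $\gamma>0$, then $\bar h+\eta$ is a strict barrier for each $\eta>0$.

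A controller \emph{keeps $\bar h$ with margin $\eta$} if every closed-loop trajectory that starts with $\bar h\geq\eta$ satisfies $\bar h>0$ for as long as $x$ stays in $K$. If $\bar h\geq0$ and $d_E\in\D$ imply $x\in K$, this guarantee holds for all time.

\subsection{Approximation in Time Average}

An \emph{arc} is a solution $(x,u,d)$ of \eqref{sys} on a compact interval $I$ of length at most $1$, with $x(t)\in K$, with $u(t)\in\U$ measurable, and with $d$ satisfying Assumption \ref{ass:d} on $I$. It \emph{follows} a law $k$ if $u=k(x,d_E)$ almost everywhere (a.e.). Its \emph{defect} with respect to $k$ is
\[
\Delta_k=\Big\|\int_I\big(u-k(x,d_E)\big)\diff t\Big\|.
\]
A controller \emph{$\ep$-imitates} $k$ if every arc that follows it has $\Delta_k<\ep$. A law is \emph{reproducible} if, for every $\ep>0$, some static feedback $\ep$-imitates it. Since restrictions of arcs are arcs, the bound holds on every subinterval.

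\begin{lemma}\label{lem:compact}
(i) Every sequence of arcs, shifted to start at time $0$, has a subsequence that converges to an arc in the following sense: the lengths converge, $(x,d_E)$ converges uniformly, and $u$ converges weak-$*$ in $L^\infty$. For each law $k$, the defects converge to the defect of the limit.

(ii) If a law $k'$ $\ep$-imitates $k$, then there is $\ep'>0$ such that every law that $\ep'$-imitates $k'$ also $\ep$-imitates $k$.
\end{lemma}

\begin{proof}
(i) Extend $(x,d_E)$ to $[0,1]$ by its final value, and $u$ by zero. The functions $(x,d_E)$ are uniformly bounded and uniformly Lipschitz, so the Arzel\`a--Ascoli and Banach--Alaoglu theorems give a convergent subsequence. The limit is an arc because $\U$ is closed and convex and $F$ is affine in $u$. The integrals defining $\Delta_k$ converge.

(ii) Otherwise there are arcs with $\Delta_k\geq\ep$ on all of whose subintervals $\Delta_{k'}<1/i$, $i=1,2,\dots$. A limit of these arcs follows $k'$ and has $\Delta_k\geq\ep$, a contradiction.
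\end{proof}

In particular, as $\ep\to0$, the arcs of controllers that $\ep$-imitate $k$ accumulate only at arcs that follow $k$.

\subsection{Problem Statement}

\begin{problem}\label{prob1}
Given system \eqref{sys}, a law $k$, and a strict barrier $\bar h$, find a memoryless controller $\kappa(t,x)\in\U$ that imitates $k$ and keeps $\bar h$ with a prescribed margin.
\end{problem}

The second problem concerns the triangular systems of \cite{wangxu},
\begin{equation}\label{tri}
\begin{split}
\dot x_1&=f_1(\bar x_2)+d,\\
\dot x_i&=f_i(\bar x_{i+1}),\quad i=2,\dots,n-1,\\
\dot x_n&=f_n(x)+g(x)u,
\end{split}
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$ and $u,d$ are scalars.

\begin{assumption}\label{ass:tri}
In \eqref{tri}, $\U=[-U,U]$ with $U>0$, and neither $g$ nor $\pa f_{n-1}/\pa x_n$ vanishes anywhere.
\end{assumption}

\begin{problem}\label{prob2}
For system \eqref{tri}, keep $\bar h$ by a static feedback $\kappa(x)$, and determine how much safety is lost relative to controllers with memory.
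\end{problem}

\section{Main Results}\label{sec:main}

The mechanism is as follows. Let a feedback alternate between two input values on thin parallel strips of the state space. The time spent in a strip is inversely proportional to the speed at which it is crossed, and that speed depends on $d$. The mean input therefore depends on $d$, although the feedback does not. Section \ref{sec:p1} shows that nested patterns of this kind produce any desired dependence. Section \ref{sec:p2} handles the rest points, where the patterns may not be crossed at all.

\subsection{Memoryless Feedback for Solving Problem \ref{prob1}}\label{sec:p1}

Consider the model system
\begin{equation}\label{model}
\dot\tau=1,\qquad \dot y=u,\qquad \dot w=d,
\end{equation}
with state $(\tau,y,w)\in\R^{1+m+q}$ and a constant disturbance $d\in\D_0$, that is, with $r=0$ and $\omega_1=0$. Let $\mr$ be the set of continuous maps $\vp:\D_0\to\U$ for which the law $\vp(d)$ is reproducible for \eqref{model} on every compact region. We first reduce \eqref{sys} to \eqref{model} under the following condition.

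\begin{assumption}\label{ass:Z}
There are a closed, possibly empty, set $Z\subset K$ and a static feedback $\kappa_0$ such that $[f\ g_1\ g_2]$ has full column rank on $K\setminus Z$, and $k(x,d_E)=\kappa_0(x)$ on $Z\times\D$.
\end{assumption}

\begin{lemma}\label{lem:patch}
Let $r=0$. Suppose that Assumption \ref{ass:Z} holds and $k(x,\cdot)\in\mr$ for every $x\in K$. Then $k$ is reproducible by static feedbacks that equal $\kappa_0$ on $Z$.
\end{lemma}

\begin{proof}
Fix $\ep>0$. Choose $\rho>0$ such that $\|k-\kappa_0\|\leq\ep/2$ at the points of $K\times\D$ with $\dist(x,Z)\leq\rho$. Let $K_1=\{x\in K:\dist(x,Z)\geq\rho\}$, with $K_1=K$ if $Z$ is empty.

\emph{Step 1: local coordinates.} For $a\in K_1$, let $L_a$ be the pseudoinverse of $[f\ g_1\ g_2](a)$, so that
\begin{equation}\label{La}
L_aF(a,u,d)=(1,u,d).
\end{equation}
Let $\lambda_a$ be its first row, and let $o_2,\dots,o_n$ be orthonormal rows orthogonal to $\lambda_a$. Let $A_a$ have the rows $c\lambda_a,\ c\lambda_a+o_2,\ \dots,\ c\lambda_a+o_n$, where $c=2+\max_{K\times\U\times\D_0}\|F\|$. Every component of $A_aF(a,u,d)$ is then at least $2$. Since $K_1$ is compact, one constant $M$ bounds $\|L_a\|$, $\|A_a\|$, and $\|A_a^{-1}\|$. Put $R=M\sqrt n(M+1)$.

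\emph{Step 2: the feedback.} Fix $\nu\in(0,1)$. The maps $k(a,\cdot)$, $a\in K_1$, form a compact subset of $\mr$. Hence there is a finite list of static feedbacks for \eqref{model} such that each $k(a,\cdot)$ is $\nu$-imitated by a member $\pi_a$ of the list. Here the region is a ball containing all arcs of \eqref{model} that start within distance $MR$ of the origin.

For $0<\delta<\rho/R$, let $a_1,\dots,a_J$ be a maximal $\delta$-separated subset of $K_1$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on $[-M,M]^n$, and zero outside $(-M-\nu,M+\nu)^n$. Put $\chi_j(x)=\chi(A_{a_j}(x-a_j)/\delta)$. The support of $\chi_j$ lies within $R\delta$ of $a_j$, and at each point of $K_1$ some $\chi_j$ equals $1$. Define recursively
\[
\kappa_j=(1-\chi_j)\kappa_{j-1}+\chi_j\,\pi_{a_j}\big(L_{a_j}(x-a_j)/\delta\big).
\]
Then $\kappa=\kappa_J$ is a static feedback equal to $\kappa_0$ on $Z$.

\emph{Step 3: the defect.} Consider an arc that follows $\kappa$ on an interval $I$ of length at most $\delta$. Because the $a_j$ are $\delta$-separated, the arc meets at most $N_0$ supports, where $N_0$ is independent of $\delta$ and $\nu$. For each such $j$ the arc stays within $O(\delta)$ of $a_j$. So, for small $\delta$, every component of $A_{a_j}\dot x$ is at least $1$ on $I$.

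Remove from $I$ the times at which, for one of these $j$, some component of $A_{a_j}(x-a_j)/\delta$ has modulus in $[M,M+\nu]$. This removes at most $2nN_0$ intervals, each of length at most $\nu\delta$. At most $2nN_0+1$ intervals remain, and on each of them every $\chi_j$ is identically $0$ or identically $1$.

Let $I'$ be a remaining interval, with left endpoint $t_0$. If all $\chi_j$ vanish on $I'$, then $x\notin K_1$ and $\|u-k\|\leq\ep/2$ there. Otherwise, take the largest $j$ with $\chi_j=1$ and put $\zeta(s)=L_{a_j}(x(t_0+\delta s)-a_j)/\delta$. Then $u=\pi_{a_j}(\zeta)$, $\|\zeta(0)\|\leq MR$, and \eqref{La} gives
\[
\diff\zeta/\!\diff s=\big(1,\pi_{a_j}(\zeta),d(t_0)\big)+O(\delta).
\]
By Gronwall's inequality, $\zeta$ is within $O(\delta)$ of an arc of \eqref{model} that follows $\pi_{a_j}$. The estimate is uniform because the list is finite and independent of $\delta$. Also $k(x,d)=k(a_j,d(t_0))+o(1)$ on $I'$, uniformly as $\delta\to0$. The defect on $I'$ is therefore at most $(\nu+o(1))\delta$.

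Any arc splits into at most $1+1/\delta$ pieces of length at most $\delta$. Summing gives $\Delta_k\leq\ep/2+C\nu+o(1)$, with $C$ independent of $\nu$ and $\delta$. Choose $\nu$ small, and then $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:all}
Every continuous map $\vp:\D_0\to\U$ belongs to $\mr$.
\end{lemma}

\begin{proof}
By definition, $\mr$ contains the constants and is closed under uniform limits. For $\lambda\in(0,1)$ and small $\nu>0$, let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ on $[\nu,\lambda-\nu]$ and to $0$ on $[\lambda+\nu,1-\nu]$.

\emph{Step 1: $\mr$ is convex.} Let $\vp_1,\vp_2\in\mr$. On a given compact region, let the static feedback $\pi_i$ $N^{-2}$-imitate $\vp_i$. Along an arc, the feedback $\chi(N\tau)\pi_1+(1-\chi(N\tau))\pi_2$ equals $\pi_1$ or $\pi_2$ on $O(N)$ intervals, and the remaining time is $O(\nu+1/N)$. Its defect with respect to $\lambda\vp_1+(1-\lambda)\vp_2$ is thus $O(\nu+1/N)$.

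\emph{Step 2: weighting by crossing times.} Let $\vp_1,\vp_2\in\mr$, and let $s(u,d)=a+b^\top u+c^\top d$ be such that $s_i(d)\triangleq s(\vp_i(d),d)>0$ on $\D_0$ for $i=1,2$. We claim that
\begin{equation}\label{mix}
\frac{\lambda\vp_1/s_1+(1-\lambda)\vp_2/s_2}{\lambda/s_1+(1-\lambda)/s_2}\in\mr .
\end{equation}
Put $\psi_\theta=\chi(\theta)\vp_1+(1-\chi(\theta))\vp_2$ and $\sigma_\theta=s(\psi_\theta,d)>0$. Consider the law $k_N=\psi_\theta(d)$, where $\theta=N(a\tau+b^\top y+c^\top w)$. It is reproducible by Step 1 and by Lemma \ref{lem:patch}, applied to \eqref{model} with $Z=\emptyset$. Along an arc that follows $k_N$ we have $\dot\theta=N\sigma_\theta(d)$. So $u$ is periodic, with period $O(1/N)$ uniformly in $d$, and its mean is
\[
\bar\vp(d)=\int_0^1\frac{\psi_\theta(d)}{\sigma_\theta(d)}\diff\theta\Big/\int_0^1\frac{\diff\theta}{\sigma_\theta(d)} .
\]
Hence $k_N$ imitates $\bar\vp$ with error $O(1/N)$, and $\bar\vp\in\mr$ by Lemma \ref{lem:compact}(ii). Letting $\nu\to0$ proves \eqref{mix}.

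\emph{Step 3: small perturbations of a constant.} Fix a unit vector $b\in\R^m$, and let $v\in\operatorname{int}\U$. Let $\ell(d)=1+c^\top d$ with $\|c\|\omega_0<1$. For small $\alpha>0$, apply \eqref{mix} with $\vp_1=v+\alpha b$, $\vp_2=v-\alpha b$, $\lambda=1/2$, and $s=\ell(d)\mp b^\top(u-v)$. This gives
\[
v\pm\alpha^2b/\ell\in\mr .
\]
Let $\mathcal A$ be the linear span of the functions $1/\ell$. By convexity, for each $\phi\in\mathcal A$,
\begin{equation}\label{small}
v+\alpha\phi\,b\in\mr\quad\text{for all sufficiently small }\alpha>0 .
\end{equation}
Iterated difference quotients of $1/(1+c^\top d)$ in $c$, at $c=0$, converge uniformly to nonzero multiples of all the monomials in $d$. Hence $\mathcal A$ is dense in $C(\D_0)$.

\emph{Step 4: amplification.} Let $\vp_1\in\mr$ satisfy $s_1\triangleq b^\top(\vp_1-v)>0$, and let $\phi\in\mathcal A$ be positive. Apply \eqref{mix} with $\vp_2=v+\alpha\phi b$ from \eqref{small}, $s=b^\top(u-v)$, and $\lambda=1-\alpha$. The second strip has width $\alpha$ and is crossed at speed $s_2=\alpha\phi$, so its weight is $1/\phi$. Letting $\alpha\to0$ gives
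\[
\frac{\phi\,\vp_1+s_1v}{\phi+s_1}\in\mr .
\]
Given a continuous $\mu:\D_0\to(0,1)$, let $\phi$ tend uniformly to $s_1\mu/(1-\mu)$. We obtain
\begin{equation}\label{amplify}
\mu\vp_1+(1-\mu)v\in\mr .
\end{equation}

\emph{Step 5: arbitrary maps.} By a partition of unity, $\vp$ is a uniform limit of sums $\sum_{i=1}^J\mu_i(d)v_i$, where $v_i\in\U$ and the $\mu_i\geq0$ are continuous with sum $1$. After a small perturbation and a reordering, $\mu_i>0$, $v_i\in\operatorname{int}\U$, and $b^\top v_1>\dots>b^\top v_J$. The partial averages $\vp^l=\sum_{i\leq l}\mu_iv_i/\sum_{i\leq l}\mu_i$ satisfy $b^\top(\vp^l-v_{l+1})>0$. Since $\vp^1$ is constant, \eqref{amplify} and induction give $\vp^J\in\mr$.
\end{proof}

\begin{theorem}\label{thm:repro}
Consider system \eqref{sys} and a law $k$. If Assumptions \ref{ass:d} and \ref{ass:Z} hold, then $k$ is reproducible by static feedbacks that equal $\kappa_0$ on $Z$.
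\end{theorem}

\begin{proof}
For $r=0$, combine Lemmas \ref{lem:patch} and \ref{lem:all}. For $r\geq1$, regard $(x,d,\dots,d^{(r-1)})\in K\times\D_0\times\dots\times\D_{r-1}$ as the state and $d^{(r)}$ as the disturbance. This system has the same arcs as \eqref{sys}. It satisfies the rank condition wherever $x\notin Z$, because $[f+g_2d\ \ g_1]$ has full column rank there and $d^{(r)}$ enters only the last block, through the identity matrix.

The case $r=0$ now gives a law $k'(x,d,\dots,d^{(r-1)})$ that $\ep$-imitates $k$ and equals $\kappa_0(x)$ for $x\in Z$. By induction on $r$, the law $k'$ is reproducible by static feedbacks equal to $\kappa_0$ on $Z$. Lemma \ref{lem:compact}(ii) completes the proof.
\end{proof}

If the feedback may depend on time, the condition on $f$ disappears.

\begin{theorem}\label{thm:periodic}
Consider system \eqref{sys}, a law $k$, and a strict barrier $\bar h$ for $k$. Suppose that Assumption \ref{ass:d} holds and $[g_1\ g_2]$ has full column rank on $K$. Then, for all $\ep,\eta>0$, there is a smooth feedback $\kappa(t,x)\in\U$, $2\pi$-periodic in $t$, that $\ep$-imitates $k$ and keeps $\bar h$ with margin $\eta$.
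\end{theorem}

\begin{proof}
Append the oscillator $\dot\theta_1=-\theta_2$, $\dot\theta_2=\theta_1$ to \eqref{sys}. On the product of $K$ and the unit circle, Assumption \ref{ass:Z} holds with $Z=\emptyset$. Apply Theorem \ref{thm:repro} and substitute $\theta=(\cos t,\sin t)$. This gives periodic feedbacks $\kappa^i$ that $1/i$-imitate $k$, $i=1,2,\dots$.

Decreasing $\eta$ strengthens the claim, so we may assume that $\ml\bar h>0$ on
\begin{equation}\label{layer}
\Lambda=\{(x,d_E)\in K\times\D:0\leq\bar h\leq\eta\}.
\end{equation}
Choose $T\in(0,1]$ such that $\bar h$ varies by less than $\eta$ along any arc of length $T$. Suppose that a trajectory in $K$ goes from $\bar h\geq\eta$ to $\bar h=0$. Its last passage through $\bar h=\eta$ starts an arc of length $T$ on which $\bar h\leq\eta$. If this happened for infinitely many $\kappa^i$, a limit of such arcs would follow $k$, start at $\bar h=\eta$, and satisfy $\bar h\leq\eta$. This contradicts $\ml\bar h>0$ on $\Lambda$.
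\end{proof}

Since $\bar h\equiv1$ is a strict barrier for every law, the approximation statement holds for all laws.

\subsection{Static Feedback for Solving Problem \ref{prob2}}\label{sec:p2}

For system \eqref{tri} with $n\geq3$, the matrix $[f\ g_1\ g_2]$ has full column rank on $K\setminus Z$, where
\begin{equation}\label{Z}
Z=\{x\in K:f_2=\dots=f_{n-1}=0\}.
\end{equation}
A useful law depends on $d$ on this set, so Theorem \ref{thm:repro} does not apply directly. Put $d_*(x)=(-f_1(\bar x_2),0,\dots,0)$ and define the set of \emph{rest points}
\[
\E=\{(x,d_E)\in Z\times\D:d_E=d_*(x)\}.
\]

\begin{theorem}\label{thm:static}
Consider system \eqref{tri} with $n\geq3$, a law $k$, and a strict barrier $\bar h$ for $k$. Suppose that Assumptions \ref{ass:d} and \ref{ass:tri} hold. Then, for all $\ep,\eta>0$, there is a static feedback $\kappa(x)\in[-U,U]$ that keeps $\bar h$ with margin $\eta$, and such that $\Delta_k<\ep$ for every arc that follows $\kappa$ and stays at distance at least $\ep$ from $\E$.
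\end{theorem}

\begin{proof}
As before, we may assume that $\ml\bar h\geq2\mu>0$ on the set $\Lambda$ in \eqref{layer}. Put $c=\eta/2$, write $\pa_i=\pa/\pa x_i$, and define the vector field
\[
Y=\pa_1-\frac{\pa_1f_{n-1}}{\pa_nf_{n-1}}\,\pa_n .
\]

\emph{Step 1: a barrier independent of $d_E$ near $\E$.} Let
\[
h_1=\bar h+N^{-3/2}\sin(Nx_1),\qquad h_0(x)=h_1(x,d_*(x)).
\]
On $K$ we have $Y^2h_0=-N^{1/2}\sin(Nx_1)+O(1)$ and $Y^3h_0=-N^{3/2}\cos(Nx_1)+O(1)$. Fix $N$ so large that these two functions have no common zero in $K$, that $|h_1-\bar h|\leq\eta/8$, and that $\ml h_1\geq\mu$ on $\Lambda$. Then $h_0$ is nonconstant on every nontrivial piece of an integral curve of $Y$ in $K$.

At a point of $\E$, only the last component of $F$ can be nonzero, and $d^{(1)},\dots,d^{(r)}$ vanish. Moreover, $d_*$ does not depend on $x_n$, because $n\geq3$. Hence
\begin{equation}\label{h0}
\ml h_0=(\pa_nh_1)(f_n+gk)\geq\ml h_1\geq\mu\quad\text{on }\E\cap\Lambda .
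\end{equation}

Let $\varrho=\|(f_2,\dots,f_{n-1},d_E-d_*(x))\|$. On $K\times\D$ this function is Lipschitz, vanishes exactly on $\E$, and satisfies $|h_0-h_1|\leq C\varrho$ for a constant $C$. Choose $\rho>0$ such that $C\rho\leq\eta/8$ and $\ml h_0\geq\mu/2$ on $\Lambda\cap\{\varrho\leq\rho\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[\rho,\infty)$. Since $\int_0^\rho\diff s/s=\infty$, we can make $\sup_s|s\chi'(s)|$ as small as we wish. Define
\[
H=h_1+\chi(\varrho)(h_0-h_1).
\]
The gradient of $H$ differs from $\chi\nabla h_0+(1-\chi)\nabla h_1$ by $O(\sup_s|s\chi'(s)|)$, so we may assume that $\ml H>0$ on $\Lambda$. Also $H=h_0$ near $\E$, and $|H-\bar h|\leq\eta/4$ on $K\times\D$. In particular, the points of $K\times\D$ with $H=c$ lie in $\Lambda$.

Choose $T\in(0,1]$ such that $H$ varies by less than $\eta/4$ along any arc of length $T$. Call an arc \emph{descending} if it has length $T$, starts at $H=c$, and satisfies $H\leq c$. A trajectory in $K$ that goes from $\bar h\geq\eta$ to $\bar h=0$ goes from $H\geq3\eta/4$ to $H\leq\eta/4$, so it contains a descending arc.

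\emph{Step 2: the input on $Z$.} By \eqref{h0}, a static feedback $\kappa_*$ sufficiently close to $k(x,d_*(x))$ on $K$ satisfies
\begin{equation}\label{kstar}
\nabla h_0\cdot F(x,\kappa_*(x),d)>0\quad\text{on }\E\cap\Lambda .
\end{equation}
For $j=1,2,\dots$, use a smooth cutoff to choose a static feedback $\kappa_j$ with
\begin{equation}\label{kj}
\kappa_j(x)=\begin{cases}\kappa_*(x),&|h_0(x)-c|\leq1/j,\\ U\sin(jx_1),&|h_0(x)-c|\geq2/j.\end{cases}
\end{equation}
Call an arc a \emph{$j$-arc} if, almost everywhere, $u=k$ when $x\notin Z$, and $u$ lies between $k$ and $\kappa_j$ when $x\in Z$.

\emph{Step 3: any limit of $j$-arcs, as $j\to\infty$, satisfies $u=k$ at almost every time at which it is outside $\E$.} Put $z=f_{n-1}(x)$. Then
\[
\dot z=a+\beta(u-k),
\]
where $a=\nabla f_{n-1}\cdot F(x,k,d)$ and $\beta=g\,\pa_nf_{n-1}\neq0$ are continuous. A Lipschitz function has zero derivative a.e. on its zero set. Along a $j$-arc we therefore have, almost everywhere, either $u=k$ and $\dot z=a$, or $u-k=-a/\beta$ and $\dot z=0$. Thus $|u-k|\leq|a/\beta|$. This inequality passes to the limit, which consequently has $u=k$ a.e. where $a=0$.

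It remains to consider a compact time interval $I$ on which the limit is outside $\E$ and $a$ has a fixed strict sign. For large $j$, the function $a$ has the same sign along the $j$-arc, so $z$ is monotone on $I$. Hence $I_j=\{t\in I:z=0\}$ is an interval, possibly empty, and $u=k$ a.e. on $I\setminus I_j$. It suffices to prove that the length of $I_j$ tends to zero.

If it does not, then along a subsequence all $I_j$ contain a fixed interval $I'$ of positive length. On $I_j$ we have $u-k=-a/\beta\neq0$ a.e. By continuity, at every time in $I_j$ the state lies in $Z$ and $k-a/\beta$ lies between $k$ and $\kappa_j$. So $\kappa_j-k$ has a fixed strict sign on $I_j$. Since $|k|\leq U$,
\begin{equation}\label{omit}
\kappa_j\text{ omits one of the values }\pm U\text{ on }I_j .
\end{equation}

The limit lies in $Z$ on $I'$, and so it satisfies $\dot x=\sigma Y(x)$ there, with $\sigma=f_1+d$. If $\sigma\equiv0$ on $I'$, then $x$ and $d=-f_1$ are constant and the limit is in $\E$, which was excluded. Hence $\sigma\neq0$ on a subinterval. By Step 1, $h_0\neq c$ on a smaller compact subinterval $I''$ of positive length. For large $j$, the $j$-arc thus has $\kappa_j=U\sin(jx_1)$ on $I''$, while $x_1$ sweeps an interval whose length is bounded below independently of $j$. This contradicts \eqref{omit}.

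\emph{Step 4: choice of $j$.} We claim that, for all large $j$:
\begin{enumerate}
\item[(a)] every $j$-arc that stays at distance at least $\ep$ from $\E$ has $\Delta_k<\ep$;
\item[(b)] no $j$-arc is descending.
\end{enumerate}
Statement (a) follows from Step 3 and Lemma \ref{lem:compact}(i). If (b) fails for infinitely many $j$, take a limit of descending $j$-arcs. The limit is descending; let $p\in\Lambda$ be its initial point.

If $p\notin\E$, the limit initially follows $k$ by Step 3. Then $H$ initially increases, a contradiction.

If $p\in\E$, then by \eqref{h0} and \eqref{kstar} there is a neighborhood of $p$ on which $H=h_0$ and $\nabla h_0\cdot F>0$ for every input between $k$ and $\kappa_*$. For large $j$, the descending $j$-arc starts in this neighborhood, with $h_0=c$. By \eqref{kj}, $\kappa_j=\kappa_*$ on an initial part of that arc. So $H$ initially increases along it, again a contradiction.

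\emph{Step 5: the feedback.} Fix $j$ satisfying (a) and (b). For $i=1,2,\dots$, the law
\[
k^i=k+\max\{0,1-i\dist(x,Z)\}\,(\kappa_j-k)
\]
equals $\kappa_j$ on $Z$. By Theorem \ref{thm:repro}, some static feedback $\kappa^i$ $1/i$-imitates it. Consider a convergent sequence of arcs that follow $\kappa^i$, with $i\to\infty$. Along it, $u-k^i\to0$ weak-$*$. The value of $k^i$ always lies between $k$ and $\kappa_j$, and it eventually equals $k$ at each time at which the limit state is outside $Z$. Hence the limit is a $j$-arc.

By (a), (b), and Lemma \ref{lem:compact}(i), for large $i$ no arc that follows $\kappa^i$ is descending, and those that stay at distance at least $\ep$ from $\E$ have $\Delta_k<\ep$. Take $\kappa=\kappa^i$.
\end{proof}

We now compare static feedback with arbitrary controllers. Let $r=0$ and $\omega_0,\omega_1>0$. A \emph{causal controller} assigns to each disturbance signal a measurable input with $|u|\leq U$, in such a way that $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. For a fixed initial condition, this includes every well-posed observer-based controller that respects the input bound.

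For a safe set $\C$ and $|d_0|\leq\omega_0$, let $\ms(d_0)$ be the set of initial states from which some causal controller ensures $x(t)\in\C$ for all $t\geq0$ and all disturbances that satisfy Assumption \ref{ass:d} with $d(0)=d_0$. The controller may depend on the initial state and on $d_0$.

\begin{theorem}\label{thm:optimal}
Suppose that system \eqref{tri} is linear, $\dot x=Ax+Bu+e_1d$, with $(A,B)$ controllable and $n\geq3$. Suppose that Assumptions \ref{ass:d} and \ref{ass:tri} hold with $r=0$ and $\omega_0,\omega_1>0$, and that $\C$ is compact and convex. Then, for every $\ep>0$, there is a smooth feedback $\kappa(x)$ with $|\kappa|\leq U+\ep$ such that every closed-loop trajectory with $x(0)\in\ms(d(0))$ satisfies $\dist(x(t),\C)\leq\ep$ for all $t\geq0$.
\end{theorem}

\begin{proof}
We may assume that some $\ms(d_0)$ is nonempty. We construct a law with a strict barrier and apply Theorem \ref{thm:static}.

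\emph{Step 1: the sets $\ms(d)$.} Convex combinations of causal controllers are causal, so $\ms(d)\subset\C$ is convex. Let $y\in\ms(d)$, $v=\pm\omega_1$, and $|d+vt|\leq\omega_0$. Under the ramp $d+vs$, $0\leq s\leq t$, a safe controller moves $y$ inside $\C$ to a point of $\ms(d+vt)$, because it stays safe for every continuation of the ramp. Velocities are bounded on $\C$. Hence all the sets $\ms(d)$ are nonempty, and they are Lipschitz in $d$ for the Hausdorff distance.

Choose a row $G$ and a matrix $P\succ0$ with $(A+BG)^\top P+P(A+BG)\preceq-P$, and write $\|w\|_P^2=w^\top Pw$. Let $p(x,d)$ be the point of the closure of $\ms(d)$ nearest to $x$ in this norm, and put $V=\|x-p\|_P^2$. Then $V$ is locally Lipschitz, and $\nabla_xV=2P(x-p)$ is continuous in $(x,d)$. Choose $\rho>0$ such that $\|w\|_P^2\leq3\rho$ implies $\|w\|\leq\ep$ and $|Gw|\leq\ep$. Put $U'=U+\ep$ and
\[
\Gamma[V]=\nabla_xV\cdot(Ax+e_1d)-U'|\nabla_xV\cdot B| .
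\]

\emph{Step 2: a differential inequality.} Let $V$ be differentiable at $(x,d)$, with $V<3\rho$ and $|d|<\omega_0$. Choose $v=\pm\omega_1$ such that $v\,\pa_dV=\omega_1|\pa_dV|$. For small $t>0$, take $y\in\ms(d)$ with $\|x-y\|_P^2\leq V+t^2$. Let $y(s)$ and $\tilde u(s)$ be its trajectory and input from Step 1. Under the same ramp, drive $x$ by $\tilde u+G(x(s)-y(s))$. Then $\|x(s)-y(s)\|_P^2\leq e^{-s}(V+t^2)$. So this input is bounded by $U'$, and
\[
V(x(t),d+vt)\leq e^{-t}\big(V(x,d)+t^2\big).
\]
Expanding to first order in $t$ yields
\begin{equation}\label{hj}
\omega_1|\pa_dV|\leq-V-\Gamma[V].
\end{equation}
By Rademacher's theorem, \eqref{hj} holds a.e. on $\{V<3\rho,\ |d|<\omega_0\}$.

\emph{Step 3: smoothing.} Extend $V$ so that it is constant in $d$ for $d\geq\omega_0$ and for $d\leq-\omega_0$, and let $V_\delta$ be its mollification. Then $V_\delta\to V$ and $\nabla_xV_\delta\to\nabla_xV$ locally uniformly as $\delta\to0$. The right side of \eqref{hj} is continuous, and $\pa_dV=0$ for $|d|>\omega_0$. Therefore
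\[
\Gamma[V_\delta]+\omega_1|\pa_dV_\delta|\leq-V+o(1)
\]
uniformly on the compact set $\{V\leq2\rho,\ |d|\leq\omega_0\}$.

Let $\bar h=\rho-V_\delta$ and $K=\{x:\dist(x,\C)\leq\ep\}$. For small $\delta$ and $|d|\leq\omega_0$, the inequality $\bar h\geq0$ implies $V\leq2\rho$, and hence $x\in K$. Likewise, $\bar h=0$ implies $V\geq\rho/2$, and $x\in\ms(d)$ implies $\bar h\geq\rho/2$. Define the law $k=-U'\operatorname{sat}(N\nabla_xV_\delta\cdot B)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. Where $\bar h=0$,
\[
\ml\bar h\geq\rho/2-o(1)-U'/N>0
\]
for small $\delta$ and large $N$. Theorem \ref{thm:static}, with input bound $U'$ and margin $\eta=\rho/2$, gives the required feedback.
\end{proof}

For $n=2$, the same proof with Theorem \ref{thm:periodic} in place of Theorem \ref{thm:static} gives a periodic feedback with the same property.

\begin{remark}\label{rem:cost}
The feedbacks above oscillate on several nested scales. We prove no bound on their Lipschitz constants, or on the measurement noise and sampling period that they tolerate. The results therefore do not suggest replacing a DOB in practice. They show that, in the setting of Theorem \ref{thm:optimal}, a nonvanishing advantage of an observer can be established only by restricting something besides the input amplitude, such as the gain or the sensitivity to noise.
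\end{remark}

\section{Analytical Examples}\label{sec:examples}

The first example quantifies the improvement over other observer-free designs. The other two show that the hypotheses on the order and on the mismatch cannot be dropped. In all three, $r=0$.

\begin{example}\label{ex:triple}
Consider
\[
\dot x_1=x_2+d,\qquad\dot x_2=x_3,\qquad\dot x_3=u,
\]
with $|u|\leq2$, $\omega_1=1$, $\omega_0\geq1$, $x(0)=0$, and $d(0)=0$. The goal is to guarantee $|x_1|\leq W$ with $W$ small.

\emph{Designs based on magnitude alone.} Such a guarantee must also cover $d(t)=\omega_0$ for $t>0$. Then $x_1(t)\geq\omega_0t-t^3/3$ for any input. Taking $t=\sqrt{\omega_0}$ gives $W\geq\frac23\omega_0^{3/2}$.

\emph{Linear static feedback.} Let $u=-c_1x_1-c_2x_2-c_3x_3$ be stabilizing and satisfy $|u|\leq2$ along all admissible trajectories. The transfer function from $d$ to $-x_2$ is $Q(s)=c_1/(s^3+c_3s^2+c_2s+c_1)$. Let $\Omega=\sqrt{c_1/c_3}$. Stability gives $\Omega^2<c_2$, so $Q(\mathrm i\Omega)$ is purely imaginary and $\Omega|Q(\mathrm i\Omega)|>c_1/c_2$.

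If $\Omega\omega_0\leq1$, then $d=\omega_0\sin\Omega t$ is admissible, and $x_1$ has steady amplitude $\omega_0|1-Q(\mathrm i\Omega)|/\Omega\geq\omega_0^2$. Otherwise $d=\Omega^{-1}\sin\Omega t$ is admissible and $u$ has steady amplitude $\Omega|Q(\mathrm i\Omega)|$, which forces $c_1/c_2<2$. A disturbance that ramps up to $\omega_0$ and stays there then gives $x_1\to c_2\omega_0/c_1$. In both cases $W\geq\omega_0/2$.

\emph{Nonlinear static feedback.} Under the causal controller $u=-x_1-3(x_2+d)-3x_3$, the impulse responses from $\dot d$ to $x_1$ and to $u$ are
\[
(t+t^2)e^{-t}\quad\text{and}\quad-(3-5t+t^2)e^{-t}.
\]
The first has $L^1$ norm $3$. The $L^1$ norm of the second is the total variation of $(3t-t^2)e^{-t}$. The extrema of this function are at $t=(5\pm\sqrt{13})/2$, and its total variation is $1.750\ldots<1.8$. All states are uniformly bounded, so $0\in\ms(0)$ for $U=1.8$ and a box $\C$ on which $|x_1|\leq3$. By Theorem \ref{thm:optimal}, for every $\omega_0$ there is a smooth static feedback with $|\kappa|\leq1.9$ that achieves $W=3.1$.
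\end{example}

\begin{example}\label{ex:two}
Theorem \ref{thm:static} fails for $n=2$. Consider $\dot x_1=x_2+d$, $\dot x_2=2+u$, with $U=\omega_0=1$ and $K=[0,60]\times[5,10]$. Under the law $k=d/2$, the function
\[
\Phi=(4+d)x_1-(x_2+d)^2+(5+d)^2
\]
is constant whenever $d$ is. Hence $\bar h=x_2/10-\Phi^2$ is a strict barrier for all sufficiently small $\omega_1$. At $x(0)=(0,5)$ we have $\bar h=1/2$ for every $d$.

Under any static feedback, $x_2$ increases and
\[
\frac{\diff x_1}{\diff x_2}=\frac{x_2+d}{2+\kappa(x)}\in[0,11],
\]
so the state stays in $K$ until $x_2=10$. There, $\bar h>0$ requires $x_1<18$ if $d\equiv1$, and $x_1>21$ if $d\equiv-1$. This is impossible by the comparison principle, since the slope above increases with $d$. A periodic feedback does keep $\bar h$ with margin $1/2$, by Theorem \ref{thm:periodic}.
\end{example}

\begin{example}\label{ex:matched}
Theorem \ref{thm:periodic} can fail for a matched disturbance. Consider $\dot x=u+d$ with $\U=[-4,4]$, $K=[-2,2]$, $\omega_0=1$, and $\omega_1=1/4$. A law equal to $-x-2d$ on $K\times\D$ has the strict barrier $\bar h=1/4-(x+d)^2$. Start at $x=0$ and apply $d_\pm(t)=\pm\min\{t/4,1\}$. Keeping $\bar h>0$ requires $x_+(4)<-1/2$ and $x_-(4)>1/2$. Under any smooth feedback $\kappa(t,x)$, however, the comparison principle gives $x_+\geq x_-$.
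\end{example}

\section{Conclusion}\label{sec:conclusion}

With exact state measurement and unrestricted gain, a mismatched disturbance of bounded rate does not have to be estimated. On compact regions where the input and disturbance directions are independent, a periodic memoryless feedback recovers the behavior and the strict barriers of an ideal DOB-based controller, to any accuracy and under the same input constraint. For nondegenerate triangular systems of order at least three, a static feedback suffices to keep the barriers. It remains open how fast the gain of such a feedback must grow as the margin shrinks, which would measure what the observer actually saves.

\end{document}
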